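# On the Number of Input Transformations Needed to Linearize Flat Systems via Minimal Prolongations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *stage* is a static input transformation followed by any number of prolongations of the new inputs. For $(x,u)$-flat two-input systems, one stage is known to suffice for a linearization via minimal prolongations. We study how many stages are needed for $n$ states and $m$ inputs. Locally around generic points, an $(x,u)$-flat output with differential difference $d$ becomes a linearizing output after exactly $d$ prolongations in at most $\min\{m-1,\lceil\delta/2\rceil,\sqrt d,\sqrt{2n}\}$ stages. Here, $\delta$ is the largest difference between the derivative order of a component in the flat parameterization and its relative degree. Two families of polynomial $x$-flat systems show that each of the first two bounds is attained, and that the last two are asymptotically optimal up to a factor $\sqrt2$. These lower bounds hold for every choice of the linearizing output. Moreover, if $m$ is unrestricted, no fixed number of stages keeps the number of prolongations within a constant factor of the minimum.

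## I. Introduction

A control system
$$\dot x=f(x,u)\tag{1}$$
with $n$ states and $m$ inputs is *flat* if $x$ and $u$ can be expressed by $m$ functions of the system variables, called a flat output, and their time derivatives [1]. It is $x$-flat or $(x,u)$-flat if the flat output can be chosen as $\varphi(x)$ or $\varphi(x,u)$, respectively. Every flat system has an endogenous dynamic extension that is static feedback linearizable (SFL). The least dimension of such an extension is the *differential difference*.

The simplest extensions consist of one static input transformation and subsequent prolongations of the new inputs. We call this operation a *stage*. One stage realizes a minimal extension if the differential difference is one [2], and it does so for every $(x,u)$-flat output of a two-input system [3]. Such structural facts underlie the flatness tests in [2] and [4]. Hartl, Gstöttner, and Schöberl [5], see also [6], gave sufficient conditions for one stage to suffice with any number of inputs, and analyzed the three-input case in detail.

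If one stage is not enough, the input of the extended system can be transformed and prolonged again. The dynamic extension algorithm [7], [8] proceeds in this way, and so does the linearization of two-input systems by successive one-fold prolongations [9]. The minimal *dimension* of a decoupling extension for a given output is well understood [10]. To our knowledge, the number of *stages* needed to realize a minimal extension has not been determined. This number measures how far the one-stage results of [3] and [5] can be generalized. Our contributions, all of which are local and concern generic points, are:

- **A)** For an $(x,u)$-flat output, we bound the number of stages in terms of the corank of the decoupling matrix, the derivative orders, the differential difference, and the state dimension.
- **B)** For every $m\ge3$, we construct an $x$-flat system with $m(m+1)/2+2$ states that needs exactly $\lceil m/2\rceil$ stages for a minimal linearization. It attains the second bound of A), and the third and fourth up to an asymptotic factor $\sqrt2$.
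- **C)** We construct control-affine $x$-flat systems that attain the first bound. In particular, $m-1$ stages can be necessary. With fewer stages than the corank, the number of prolongations exceeds the minimum by a factor that is unbounded in $m$.

The lower bounds cover all smooth input transformations and all flat outputs, including those that depend on input derivatives.

Section II fixes the notation, and Section III recalls the one-stage results. Section IV states the main results, which Section V illustrates. Section VI concludes the paper. The two families are analyzed in the appendix.

## II. Notation and Terminology

We use the notation of [5]. The $\alpha$-th time derivative of $y^j$ is $y^j_{[\alpha]}$. For a multi-index $A=(a^1,\dots,a^m)$, the tuple $y_{[A]}$ consists of the $y^j_{[a^j]}$, the tuple $y_{[0,A]}$ consists of all $y^j_{[\alpha]}$ with $0\le\alpha\le a^j$, and $|A|=\sum_ja^j$. For a polynomial $Z(\sigma)=\sum_jz^j\sigma^{j-1}$ in an auxiliary variable $\sigma$, we put $Z_{[\alpha]}(\sigma)=\sum_jz^j_{[\alpha]}\sigma^{j-1}$. Thus, in $Z_{[\alpha]}(p)$ the argument $p$ is not differentiated.

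All functions are real, smooth, and not explicitly time-dependent. We work on open sets in the space of $x$, $u$, and sufficiently many derivatives of $u$. These sets are shrunk whenever necessary, so that ranks and relative degrees are constant. Existence statements hold around generic points. The lower bounds hold on every nonempty open set.

### A. Differential Flatness

An $m$-tuple $\varphi$ of functions of $x$, $u$, and derivatives of $u$ is a flat output if
$$x=F_x(\varphi_{[0,R-1]}),\qquad u=F_u(\varphi_{[0,R]}),\tag{2}$$
where $R=(r^1,\dots,r^m)$ is taken minimal. The time derivatives of a flat output up to any order are functionally independent, see, e.g., [5, Sec. II]. We write $d_{\rm diff}(\varphi)=|R|-n$ and denote the minimum over all flat outputs by $d_{\rm diff}$. A flat output that attains this minimum is called *minimal*.

A *state function* of a system is a function of its state alone. The relative degree $\rho(g)$ of a function $g(x,u)$ is the least $\alpha\ge0$ for which $g_{[\alpha]}$ is not a state function.

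Let $\varphi(x,u)$ be a flat output with relative degrees $K=(k^1,\dots,k^m)$. The functions $\varphi_{[0,K-1]}$ are independent state functions, so $K\le R$ and $|K|\le n$. We define
$$\delta^j=r^j-k^j,\qquad\delta=\max_j\delta^j,\qquad\kappa=m-\operatorname{rank}(\partial_u\varphi_{[K]})\le m-1 .$$
Each of the conditions $\delta=0$, $|K|=n$, and $d_{\rm diff}(\varphi)=0$ is equivalent to the system being SFL with linearizing output $\varphi$.

### B. Linearization in Stages

**Definition 1.** A *stage* applied to (1) consists of an invertible input transformation $v=\Phi(x,u)$ and a multi-index $D\ge0$. It yields the system with state $(x,v_{[0,D-1]})$ and input $v_{[D]}$, and it uses $|D|$ prolongations. An *$s$-stage linearization* of a system $\Sigma$ is a sequence of stages
$$\Sigma=\Sigma_0\to\Sigma_1\to\dots\to\Sigma_s$$
such that $\Sigma_s$ is SFL. Its total number of prolongations is denoted by $N$. It is *minimal* if $N=d_{\rm diff}$.

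A linearizing output of $\Sigma_s$ is a flat output of $\Sigma$, hence $N\ge d_{\rm diff}$. Since $D=0$ is allowed, a linearization can always be padded with further stages. We write $\rho_\nu$ for the relative degree in $\Sigma_\nu$. State functions remain state functions under a stage, so $\rho_\nu(g)$ is nondecreasing in $\nu$.

## III. Known Results for Two- and Three-Input Systems

In [5], a system is called *$\varphi$-SFL via minimal prolongations* if one stage with $d_{\rm diff}(\varphi)$ prolongations turns $\varphi$ into a linearizing output. For $m=2$, every $(x,u)$-flat output has this property [3].

For $m=3$, the property holds if $\kappa=1$ [5, Cor. 3]. If $\kappa=2$, then [5, Thm. 2c)] characterizes it for transformations that use $\varphi^1_{[k^1]}$ as a new input, after a suitable ordering of the components. This characterization involves an additional condition on the derivatives of $\varphi$. Its proof already employs a second input transformation, which is static only for the prolonged system.

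## IV. Main Results

We first derive upper bounds on the number of stages. Then we present the systems that show their sharpness, followed by the estimate on which the lower bounds rest.

### A. Upper Bounds

**Theorem 1.** *Consider a system (1) with a flat output $\varphi(x,u)$, and let*
$$s=\min\Big\{\kappa,\ \lceil\delta/2\rceil,\ \big\lfloor\sqrt{d_{\rm diff}(\varphi)}\big\rfloor,\ \big\lfloor\sqrt{2n}\big\rfloor\Big\}.\tag{3}$$
*Around generic points, there is an $s$-stage linearization with linearizing output $\varphi$ and $N=d_{\rm diff}(\varphi)$.*

The bound $\kappa$ is obtained by counting the steps of a variant of the dynamic extension algorithm [7], [8]. The new point about this bound is its sharpness, see Theorem 3.

*Proof.* Call a stage *admissible* if all new states are functions of $\varphi_{[0,R-1]}$. The new inputs are then functions of $\varphi_{[0,R]}$. Hence, $R$ is unchanged, $d_{\rm diff}(\varphi)$ drops by the number of prolongations, and no $\delta^j$ increases. It suffices to reach $\delta=0$ by admissible stages within each of the four bounds. For the current system, put $\zeta^j=\varphi^j_{[k^j]}(x,u)$ and $J=\{j:\delta^j>0\}$, and assume $J\ne\emptyset$.

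*The bounds $\kappa$ and $\sqrt{2n}$.* First, $\kappa\ge1$. Otherwise, $x$ and $\zeta,\zeta_{[1]},\dots$ would be independent. By (2), $x$ would then be a function of $\varphi_{[0,K-1]}$, so that $|K|=n$ and $J=\emptyset$.

A relation $\sum_jb_j\partial_u\zeta^j=0$ implies
$$\textstyle\sum_jb_j\,\mathrm d\zeta^j\in\operatorname{span}\{\mathrm dx\}\subset\operatorname{span}\{\mathrm d\varphi_{[0,R-1]}\},$$
and thus $b_j=0$ for $j\notin J$. Therefore, the rows $\partial_u\zeta^j$, $j\in J$, have rank $|J|-\kappa$. This rank is positive because no row vanishes. Let $I\subset J$ index a basis of these rows. Every $\zeta^j$, $j\in J$, is then a function of $x$ and the $\zeta^i$, $i\in I$.

Introduce the $\zeta^i$, $i\in I$, as new inputs, complete them by suitable components of $u$, and prolong each $\zeta^i$ exactly $\delta^i$ times. This stage is admissible. It raises $k^i$ by $\delta^i$ for $i\in I$, and it raises $k^j$ by at least one for the $\kappa$ indices in $J\setminus I$. Hence, $n-|K|$ drops by at least $\kappa$. The new set $J$ has at most $\kappa$ elements, so it is empty or the new corank is at most $\kappa-1$.

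If this procedure takes $s'$ stages, the coranks before the stages are $s'$ strictly decreasing positive integers. Consequently, $s'\le\kappa$ and $s'(s'+1)/2\le n$ hold for the original $\kappa$ and $n$.

*The bound $\lceil\delta/2\rceil$.* Among the $\zeta^j$ with $\delta^j\ge2$, choose a maximal tuple $v_1$ such that $\partial_uv_1$ has full row rank. Then $\zeta^j=g^j(x,v_1)$ whenever $\delta^j\ge2$. For these $j$, define
$$h^j(x,u)=\partial_xg^j\,f(x,u)=\zeta^j_{[1]}-\partial_{v_1}g^j\,v_{1,[1]}.\tag{4}$$
For $\delta^j=1$, put $h^j=\zeta^j$. All $h^j$ are functions of $(x,u)$, and they are also functions of $\varphi_{[0,R-1]}$.

Among the $h^j$, choose a maximal tuple $v_2$ such that $\partial_u(v_1,v_2)$ has full row rank. Every $h^j$ is then a function of $(x,v_1,v_2)$. Complete $(v_1,v_2)$ to a new input, prolong $v_1$ twice, and prolong $v_2$ once. This stage is admissible. Afterwards, $\zeta^j$ is a state function for all $j\in J$, and by (4) so is $\zeta^j_{[1]}$ if $\delta^j\ge2$. Thus, $\delta$ is reduced to at most $\max\{\delta-2,0\}$.

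*The bound $\sqrt{d_{\rm diff}(\varphi)}$.* We show by induction that $s'$ stages suffice if $d_{\rm diff}(\varphi)<(s'+1)^2$. The case $s'=0$ is clear. If $\delta\le2s'$, the previous bound applies. Otherwise, choose $j$ with $\delta^j\ge2s'+1$, introduce $\zeta^j$ as an input, and prolong it $\delta^j$ times. After this admissible stage, the differential difference of $\varphi$ is less than $(s'+1)^2-(2s'+1)=s'^2$. Hence, $s'-1$ further stages suffice. ∎

**Corollary 1.** *For any number of inputs, a system with a flat output $\varphi(x,u)$ is $\varphi$-SFL via minimal prolongations around generic points if $\kappa\le1$, or $\delta\le2$, or $d_{\rm diff}(\varphi)\le3$.*

*Proof.* In each case, (3) gives $s\le1$. ∎

Example 1 shows that none of these three thresholds can be raised.

### B. Lower Bounds

Both families are of the form
$$\begin{aligned}
\dot\xi&=g(\xi,\pi_{[0,e-1]},u),&\qquad\dot y^j&=z^j(\xi,\pi_{[0,e-1]},u),\quad j=1,\dots,m-1,\\
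\pi_{[e]}&=u^m,&\dot y^m&=\pi+(z^1)^2+\dots+(z^{m-1})^2,
\end{aligned}\tag{5}$$
with the state $x=(\xi,\pi_{[0,e-1]},y)$. The $\xi$-subsystem limits the progress of each stage. The sum of squares prevents a change of the flat output from avoiding this limit.

For the first family, let $m\ge3$, $e=m$, and $p=\pi_{[m-1]}$. Take variables $\xi^{i,j}$ with $i,j\ge0$ and $i+j\le m-2$. Among them, $u^i=\xi^{i,m-2-i}$, $i=1,\dots,m-2$, are inputs, and the others form the state $\xi$. The dynamics of $\xi$ and the functions $z^j$ are defined by
$$\begin{gathered}
\dot\xi^{i,j}=\xi^{i,j+1}+u^m\xi^{i+1,j}\quad(i+j\le m-3),\qquad\dot\xi^{0,m-2}=u^{m-1},\\
Z(\sigma)=\sum_{j=1}^{m-1}z^j\sigma^{j-1}=\sum_{i=0}^{m-2}\xi^{i,0}\,\frac{(\sigma-p)^i}{i!}.
\end{gathered}\tag{6}$$
The equations for $i+j\le m-3$ are the contact conditions for the jet of a function of $\sigma$ and time, restricted to the curve $\sigma=p$.

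**Theorem 2.** *For every $m\ge3$, the polynomial system (5), (6) has the following properties.*

*a) The tuple $y$ is a minimal flat output with $\delta=m$, and*
$$n=\tfrac12m(m+1)+2,\qquad d_{\rm diff}=\tfrac12m(m+1)-2 .$$

*b) Every $s$-stage linearization, $s\ge1$, with any linearizing output satisfies*
$$N\ge d_{\rm diff}+m\left\lceil\frac{m-2s}{2s-1}\right\rceil.\tag{7}$$

*c) The least number of stages of a minimal linearization is $\lceil\delta/2\rceil$. It is at least $\sqrt{n/2}-\frac12$, and hence at least $\sqrt{d_{\rm diff}/2}-\frac12$.*

For the second family, fix integers $2\le\kappa<m$ and $\ell\ge1$. Put
$$c_i=4^i\ell\quad(i=0,\dots,\kappa),\qquad e=c_\kappa,\qquad p_i=\pi_{[e-c_i]}\quad(i=1,\dots,\kappa-1).$$
The $\xi$-subsystem consists of the integrator chains in the first line below, and the second line defines $z^1,\dots,z^\kappa$:
$$\begin{gathered}
\xi^i_{[c_i]}=u^{i+1}\quad(0\le i<\kappa),\qquad z^j_{[e]}=u^j\quad(\kappa<j<m),\\
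Z(\sigma)=\sum_{j=1}^{\kappa}z^j\sigma^{j-1}=\sum_{i=0}^{\kappa-1}\xi^i\prod_{h=i+1}^{\kappa-1}(\sigma-p_h).
\end{gathered}\tag{8}$$

**Theorem 3.** *For all $2\le\kappa<m$ and $\ell\ge1$, the polynomial control-affine system (5), (8) has the following properties.*

*a) The tuple $y$ is a minimal flat output with corank $\kappa$, and $d_{\rm diff}=\sum_{i=0}^{\kappa-1}(e-c_i)<\kappa4^\kappa\ell$.*

*b) Every linearization in fewer than $\kappa$ stages, with any linearizing output, satisfies*
$$N>d_{\rm diff}+2m\ell>\Big(1+\frac{2m}{\kappa4^\kappa}\Big)d_{\rm diff}.\tag{9}$$

*c) The least number of stages of a minimal linearization is $\kappa$.*

Both theorems are proved in the appendix.

**Corollary 2.** *a) Among the systems with $m\ge3$ inputs that have a minimal flat output of the form $\varphi(x,u)$, the worst-case number of stages needed for a minimal linearization around generic points is exactly $m-1$.*

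*b) For all $s\ge1$ and $C>0$, there is a control-affine $x$-flat system that has a minimal linearization in $s+1$ stages, but no $s$-stage linearization with $N\le C\,d_{\rm diff}$.*

*Proof.* For a), combine Theorem 1 with Theorem 3 for $\kappa=m-1$. For b), apply Theorem 3 with $\kappa=s+1$ and $m$ large. ∎

### C. The Progress of a Single Stage

We first express time derivatives of $\partial_vg$ by partial derivatives of time derivatives of $g$, using at most twice the order.

**Lemma 1.** *Consider a system $\dot x=f(x,v)$, a function $g(x,v)$, and an input component $v^a$. Write $\partial_\beta=\partial/\partial v^a_{[\beta]}$. Then, for all $l\ge0$,*
$$(\partial_0g)_{[l]}=\sum_{\beta=0}^l(-1)^{l-\beta}\binom l\beta\,\partial_\beta\big(g_{[l+\beta]}\big).\tag{10}$$

*Proof.* Every function $h$ of $x,v,v_{[1]},\dots$ satisfies the standard commutation rule
$$\partial_{\beta+1}(h_{[1]})=(\partial_{\beta+1}h)_{[1]}+\partial_\beta h,\qquad\beta\ge0 .$$
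Put $G_l(\beta)=\partial_\beta(g_{[l+\beta]})$. For $l\ge0$ and $h=g_{[l+\beta]}$, the rule reads
$$G_l(\beta+1)-G_l(\beta)=\big(G_{l-1}(\beta+1)\big)_{[1]}.$$
Since $G_{-1}(\beta+1)=\partial_{\beta+1}(g_{[\beta]})=0$, we have $G_0(\beta)=\partial_0g$ for all $\beta$. By induction on $l$, the $l$-th forward difference of $G_l$ equals $(\partial_0g)_{[l]}$ at every $\beta$. At $\beta=0$, this is (10). ∎

**Lemma 2.** *Consider a stage $\Sigma_{\nu-1}\to\Sigma_\nu$ and a polynomial $Z(\sigma)=\sum_jz^j\sigma^{j-1}$ whose coefficients are functions of the state and input of $\Sigma_{\nu-1}$. Let $\mu=\min_j\rho_{\nu-1}(z^j)$ be finite. If $p$ and $Z_{[\mu]}(p)$ are state functions of $\Sigma_{\nu-1}$, then*
$$\min_j\rho_\nu(z^j)\le\mu+2\rho_\nu(p).\tag{11}$$

*Proof.* Let $x$ be the state of $\Sigma_{\nu-1}$ and $v$ its transformed input, so that $\Sigma_\nu$ has the state $(x,v_{[0,D-1]})$. The functions $g^j=z^j_{[\mu]}$ depend on $(x,v)$ only, and at least one of them depends on $v$. Choose $a$ such that the functions $C^j=\partial_{v^a}g^j$ do not all vanish, and put $P(\sigma)=\sum_jC^j\sigma^{j-1}$. Neither $p$ nor $Z_{[\mu]}(p)$ depends on $v^a$, hence
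$$P(p)=0 .$$

Let $b\ge1$ be the least integer for which $(\partial_\sigma^bP)(p)$ does not vanish identically. It exists because $P\ne0$. Around a point where this function is nonzero, the implicit function theorem applies to $(\partial_\sigma^{b-1}P)(p)=0$. It shows that $p$ is a smooth function of the $C^j$.

Now let $l=\rho_\nu(p)$ and suppose that (11) fails. Then all $g^j_{[0,2l]}$ are functions of $(x,v_{[0,D-1]})$, and so are their partial derivatives. By Lemma 1, all $C^j_{[0,l]}$ are state functions of $\Sigma_\nu$. Hence, so is $p_{[l]}$, which contradicts the definition of $l$. ∎

## V. Examples

We illustrate Theorem 2 for three and five inputs.

**Example 1 (Three inputs).** For $m=3$, the system (5), (6) has eight states and reads
$$\begin{aligned}
\dot\xi^{0,0}&=\xi^{0,1}+u^1u^3,&\qquad\dot y^1&=\xi^{0,0}-pu^1,\\
\dot\xi^{0,1}&=u^2,&\dot y^2&=u^1,\\
\pi_{[3]}&=u^3,&\dot y^3&=\pi+(\xi^{0,0}-pu^1)^2+(u^1)^2,
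\end{aligned}$$
with $p=\pi_{[2]}$. Here $K=(1,1,1)$ and $R=(4,4,4)$, so that $\kappa=2$, $\delta=3$, and $d_{\rm diff}=4$. One computes
$$y^1_{[2]}=\xi^{0,1}-pu^1_{[1]},\qquad y^1_{[3]}=u^2-u^1_{[1]}u^3-pu^1_{[2]}.$$
A minimal linearization first prolongs $u^1$ three times and then prolongs $u^2-u^1_{[1]}u^3$ once. The second transformation is static only after the first stage. By Theorem 2, no other flat output admits a minimal linearization in one stage either. Thus, all thresholds in Corollary 1 are sharp.

**Example 2 (Five inputs).** For $m=5$, we have $n=17$ and $d_{\rm diff}=13$. Extend the notation by $\xi^{i,j}=(\partial_\sigma^iZ_{[j]})(p)$ for all $j$, in accordance with (15) below. The following stages form a minimal linearization.

1. Prolong $u^3=\xi^{3,0}$ five times, and prolong $u^2=\xi^{2,1}$ and $u^1=\xi^{1,2}$ once each.
2. Now $\xi^{2,2}=\dot\xi^{2,1}-u^5\xi^{3,1}$, $\xi^{1,3}=\dot\xi^{1,2}-u^5\xi^{2,2}$, and $\xi^{0,4}=u^4-u^5\xi^{1,3}$ are functions of the state and input. Prolong $z^3_{[2]}=\frac12(\xi^{2,2}-p\,\xi^{3,2})$ three times, and prolong $\xi^{1,3}$ and $\xi^{0,4}$ once each.
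3. Prolong $\xi^{1,4}=\dot\xi^{1,3}-u^5\xi^{2,3}$ once.

After these $7+5+1=13$ prolongations, all of $y_{[0,5]}$ are state functions. By (7), a two-stage linearization needs at least $18$ prolongations.

## VI. Conclusion

Around generic points, the minimal extension associated with an $(x,u)$-flat output can be built from static input transformations and prolongations, but not from a number of transformations that is bounded over all systems. The worst case is exactly $m-1$ in terms of the number of inputs, exactly $\kappa$ in terms of the corank, and exactly $\lceil\delta/2\rceil$ in terms of the derivative orders. It grows like the square root of the differential difference and of the state dimension. Hence, no characterization based on a fixed number of stages covers the minimal extensions of all $x$-flat systems.

Each bound in (3) has been compared with the examples separately, and we do not claim that their minimum is attained for all combinations of the parameters. The factor $\sqrt2$ in the square-root bounds remains open. It is also open whether $m-1$ stages can be necessary for systems whose dimension is polynomial in $m$, since the systems (8) have dimension exponential in $\kappa$.

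## Appendix

The following lemma compares $y$ with an arbitrary flat output of (5). Its proof differentiates twice with respect to a highest derivative of that flat output. This idea comes from the ruled manifold criterion of Sluis [11] and Rouchon [12].

**Lemma 3.** *Suppose that a system (5) satisfies*
$$\xi=F_\xi(z_{[0,e-1]},\pi_{[0,e-1]}),\qquad u=F_u(z_{[0,e]},\pi_{[0,e]}).\tag{12}$$

*a) The tuple $y$ is a minimal flat output with $R=(e+1,\dots,e+1)$, and $d_{\rm diff}=(m-1)e-\dim(\xi)$.*

*b) For every $s$-stage linearization, the integer $\lambda=\rho_s(\pi)-e$ is nonnegative, and*
$$\rho_s(z^j)\ge e+\lambda\quad(j=1,\dots,m-1),\qquad N\ge d_{\rm diff}+m\lambda.\tag{13}$$

*Proof.* Both $z$ and $\pi$ are functions of $y_{[1]}$. By (12), $y$ is a flat output with $r^j\le e+1$ for all $j$.

Let $\psi$ be any flat output and $A$ any multi-index such that $x$ is a function of $\psi_{[0,A-1]}$. Use the derivatives of $\psi$ as coordinates, and give $\psi^i_{[\alpha]}$ the *depth* $a^i-\alpha$. For a nonconstant function $h$, let $w(h)$ be the least depth of a coordinate on which $h$ depends. By the chain rule, $w(h_{[1]})=w(h)-1$, and $h_{[1]}$ is affine in the coordinates of depth $w(h)-1$. Since $\pi_{[e-1]}$ is a state, $w(\pi)\ge e$.

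Suppose that $w_0=\min_jw(z^j)<w(\pi)$. Let $\eta$ be a coordinate of depth $w_0$ on which some $z^j$ depends. By (5), $w(\dot y^j)\ge w_0$ for all $j=1,\dots,m$. Thus, every $\dot y^j$ is affine in $\eta$, possibly with zero slope. In particular, so are the $z^j$, while $\pi$ is independent of $\eta$. Applying $\partial_\eta^2$ to the equation for $\dot y^m$ yields
$$0=2\sum_{j=1}^{m-1}(\partial_\eta z^j)^2,$$
which contradicts the choice of $\eta$.

Hence, $w(z^j)\ge w(\pi)$ for $j<m$, and therefore $w(y^j)\ge w(\pi)+1$ for $j\le m$. The independent functions $y_{[0,w(\pi)]}$ are thus functions of $\psi_{[0,A-1]}$, which gives
$$|A|\ge m\,(w(\pi)+1)\ge m(e+1).\tag{14}$$

For a), let $A$ be the multi-index of the flat parameterization by $\psi$. For $\psi=y$, (14) shows that all $r^j$ equal $e+1$. For arbitrary $\psi$, it shows that $y$ is minimal. The value of $d_{\rm diff}$ follows from $n=\dim(\xi)+e+m$.

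For b), let $\psi$ be a linearizing output of $\Sigma_s$ and $A$ its relative degrees. Then $|A|=n+N$, and $w$ coincides with $\rho_s$ on functions of the state and input of $\Sigma_s$. Now (13) follows from $w(z^j)\ge w(\pi)=e+\lambda$ and (14). ∎

*Proof of Theorem 2.*

*Item a):* We claim that
$$\xi^{i,j}=(\partial_\sigma^iZ_{[j]})(p),\qquad i+j\le m-2.\tag{15}$$
For $j=0$, this follows from the definition of $Z$. Since $\dot p=u^m$, we have
$$\big((\partial_\sigma^iZ_{[j]})(p)\big)_{[1]}=(\partial_\sigma^iZ_{[j+1]})(p)+u^m(\partial_\sigma^{i+1}Z_{[j]})(p).$$
Comparison with (6) proves (15) by induction on $j$. Together with $p=\pi_{[e-1]}$, $u^{m-1}=\dot\xi^{0,m-2}$, and $u^m=\pi_{[e]}$, this gives (12).

Lemma 3a) with $e=m$ and $\dim(\xi)=\frac12(m-1)(m-2)+1$ yields the minimality of $y$ and the stated values of $n$ and $d_{\rm diff}$. All relative degrees of $y$ are at least one, and $\dot y^{m-1}=z^{m-1}=u^{m-2}/(m-2)!$. Since all $r^j$ equal $m+1$, we obtain $\delta=m$.

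*Item b):* Consider an $s$-stage linearization with $\lambda$ as in Lemma 3, and put $\mu_\nu=\min_{j<m}\rho_\nu(z^j)$. Then $\mu_0=0$, and $\mu_s\ge m+\lambda$ by (13). Moreover, $\rho_\nu(p)\le\rho_s(p)=\lambda+1$ for all $\nu$.

For $\mu\le m-2$, (15) shows that $Z_{[\mu]}(p)=\xi^{0,\mu}$ is a state of the original system. Thus, Lemma 2 gives
$$\mu_{\nu-1}\le m-2\quad\Longrightarrow\quad\mu_\nu\le\mu_{\nu-1}+2(\lambda+1).$$
Let $\nu_0$ be the first index with $\mu_{\nu_0}\ge m-1$. Then $\mu_{\nu_0}\le2\nu_0(\lambda+1)$. If $\nu_0=s$, we obtain $2s(\lambda+1)\ge m+\lambda$. If $\nu_0<s$, then
$$2s(\lambda+1)\ge(m-1)+2(\lambda+1)\ge m+\lambda$$
holds as well. Hence, $(2s-1)\lambda\ge m-2s$. Since $\lambda$ is an integer, (7) follows from (13).

*Item c):* By (7), $N=d_{\rm diff}$ requires $2s\ge m=\delta$. Conversely, Theorem 1 applied to $y$ gives a minimal linearization in $\lceil\delta/2\rceil$ stages. The remaining estimates follow from $2d_{\rm diff}<2n=m^2+m+4\le(m+1)^2$. ∎

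*Proof of Theorem 3.*

*Item a):* The second line of (8) is Newton's interpolation formula. Successive division of $Z$ by $\sigma-p_{\kappa-1},\dots,\sigma-p_1$ leaves the remainders $\xi^{\kappa-1},\dots,\xi^1$ and the final quotient $\xi^0=z^\kappa$. Thus, $\xi^i$ is a polynomial in $z^1,\dots,z^\kappa$ and the $p_h$ with $h\ge i$.

For such $h$, we have $c_h\ge c_i$ and $p_{h,[\alpha]}=\pi_{[e-c_h+\alpha]}$. Hence, $\xi^i_{[\alpha]}$ involves derivatives of $z$ and $\pi$ of order at most $e-1$ if $\alpha<c_i$, and of order at most $e$ if $\alpha=c_i$. The chains $z^j$, $j>\kappa$, satisfy the same bounds trivially. This proves (12). Lemma 3a) with
$$\dim(\xi)=\sum_{i<\kappa}c_i+(m-1-\kappa)e$$
gives the minimality of $y$ and the value of $d_{\rm diff}$.

At generic points, $\dot y^1,\dots,\dot y^\kappa$ and $\dot y^m$ depend on $\xi^0$, which has relative degree $\ell$. All other variables in these functions have larger relative degree. The corresponding $\kappa+1$ rows of $\partial_uy_{[K]}$ are therefore nonzero only in the column of $u^1$. The row of each remaining $y^j$ is the unit vector belonging to $u^j$. Thus, the rank is $m-\kappa$.

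*Item b):* Consider an $s$-stage linearization with $s<\kappa$, and suppose that $\lambda\le2\ell$. Put $\mu_\nu=\min_{j\le\kappa}\rho_\nu(z^j)$. We show by induction that
$$\mu_\nu<c_{\nu+1},\qquad\nu=0,\dots,s.\tag{16}$$
Since $z^\kappa=\xi^0$, we have $\mu_0\le\ell<c_1$.

Let $1\le\nu\le s$ and $\mu=\mu_{\nu-1}<c_\nu$. In $W=Z(p_\nu)$, the terms of (8) with $i<\nu$ vanish. So $W$ is a polynomial in the $\xi^i$ and $p_i$ with $i\ge\nu$. These have relative degree at least $c_\nu$ in the original system, and hence $W_{[\mu]}$ is a state function. By the Leibniz rule,
$$W_{[\mu]}-Z_{[\mu]}(p_\nu)$$
is a polynomial in $p_{\nu,[0,\mu]}$ and the $z^j_{[0,\mu-1]}$, $j\le\kappa$. These are state functions of $\Sigma_{\nu-1}$, and therefore so is $Z_{[\mu]}(p_\nu)$. Lemma 2 and $\rho_\nu(p_\nu)\le\rho_s(p_\nu)=c_\nu+\lambda$ now give
$$\mu_\nu\le\mu+2(c_\nu+\lambda)<3c_\nu+4\ell\le4c_\nu=c_{\nu+1}.$$

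This proves (16). In particular, $\mu_s<c_\kappa=e$, which contradicts (13). Consequently, $\lambda>2\ell$, and (9) follows from (13) and item a).

*Item c):* By item b), a minimal linearization needs at least $\kappa$ stages. By item a) and Theorem 1, $\kappa$ stages suffice. ∎
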